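\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]

\newcommand{\HH}{{\mathrm{\scriptscriptstyle H}}}
\newcommand{\TT}{{\mathrm{\scriptscriptstyle T}}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wh}{\widehat}
\newcommand{\fnorm}[1]{\|#1\|_{\mathrm{F}}}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Proof of the Exact Minimax Optimality of SDP\\ in Phase Synchronization}
\author{Claude}
\date{Autonomous unpublished manuscript}

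\begin{document}
\maketitle

\begin{abstract}
In phase synchronization, a vector $z^*$ of $n$ unit complex numbers is estimated from the
entries of $z^*z^{*\HH}+\sigma W$, each revealed with probability $p$, where $W$ is Gaussian.
Gao and Zhang proved that the semidefinite relaxation (SDP) of maximum likelihood attains the
minimax error $(1+o(1))\frac{\sigma^2}{2np}$. We give a short proof of their theorem. It uses
a single property of the SDP solution: its objective value is at least that of one explicit
oracle vector. An approximate dual certificate converts this comparison into a distance bound
of smaller order than the statistical error, and the sharp constant is then read off from the
oracle. There is no fixed-point equation, no preliminary consistency bound, and no entrywise
analysis of the SDP solution or its eigenvector. The proof also gives a smaller remainder and
a smaller failure probability. The same certificate lemma yields the rate
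$\exp\big(-(1-o(1))\frac{np}{2\sigma^2}\big)$ in $\mathbb{Z}_2$ synchronization.
\end{abstract}

\section{Introduction}

Let $z_1^*,\dots,z_n^*$ be unknown points of the unit circle $\CC_1=\{w\in\CC:|w|=1\}$. Phase
synchronization \cite{singer} asks us to recover them from the measurements
\begin{equation}\label{eq:model}
Y_{jk}=z_j^*\bar z_k^*+\sigma W_{jk},\qquad 1\le j<k\le n,
\end{equation}
where $Y_{jk}$ is available only if $A_{jk}=1$. The variables $W_{jk}\sim\mathcal{CN}(0,1)$
and $A_{jk}\sim\mathrm{Bernoulli}(p)$ are all independent. The data cannot determine a common
rotation of the phases, so the error is measured by
\[
\ell(\wh z,z)=\min_{c\in\CC_1}\frac1n\|\wh z-cz\|^2 .
\]

When $\sigma^2=o(np)$, the minimax risk under this loss is at least
$(1-o(1))\frac{\sigma^2}{2np}$ \cite{gz-mle}. The maximum likelihood estimator (MLE) maximizes
$z^{\HH}(A\circ Y)z$ over the non-convex set $\CC_1^n$. Its standard relaxation is
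\begin{equation}\label{eq:sdp}
\max_{Z\in\mathcal{E}}\ \Tr\big((A\circ Y)Z\big),\qquad
\mathcal{E}=\{Z\in\CC^{n\times n}:\ Z\succeq0,\ Z_{jj}=1\text{ for all }j\}.
\end{equation}
For $p=1$, the relaxation returns the MLE if $\sigma^2\le c\sqrt n$ \cite{bbs}, and even if
$\sigma^2\le cn/\log n$ \cite{zb}, where $c$ is a small constant. Gao and Zhang \cite{gz-sdp}
showed that it attains the minimax risk whether or not it is tight. The purpose of this paper
is to give a simple proof of that result.

\begin{thm}\label{thm:intro}
Suppose that $\sigma^2=o(np)$ and $\log n=o(np)$. Let $\wh Z$ solve \eqref{eq:sdp}, and obtain
$\wh z\in\CC_1^n$ by normalizing each entry of a leading eigenvector of $\wh Z$. Then, for a
sequence $\delta=o(1)$ and all large $n$, the bounds
\[
\frac1{n^2}\fnorm{\wh Z-z^*z^{*\HH}}^2\le(1+\delta)\frac{\sigma^2}{np},\qquad
\ell(\wh z,z^*)\le(1+\delta)\frac{\sigma^2}{2np}
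\]
hold with probability at least $1-n^{-10}$.
\end{thm}

This is Theorem 1.1 of \cite{gz-sdp}, except that the failure probability there is
$n^{-8}+\exp(-(np/\sigma^2)^{1/4})$. Our non-asymptotic version, Theorem \ref{thm:main}, also
contains their Theorems 2.2 and 2.3, and reduces the order of $\delta$ from
$\big(\frac{\log n+\sigma^2}{np}\big)^{1/4}$ to $\big(\frac{\log n+\sigma^2}{np}\big)^{1/2}$.

The proof in \cite{gz-sdp} treats a factor of $\wh Z$ as a fixed point of a lifted power
iteration. It first shows that the factor is near the truth. It then proves a contraction
inequality near the truth, separating good from bad coordinates and preserving the leading
constant at each step. A second coordinatewise analysis handles the rounded eigenvector. We
know of no other proof of the full statement. For $p=1$, Zhang \cite{zhang-tight} bounds the
distance from the SDP solution to the MLE, by contraction and leave-one-out arguments. McRae
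and Boumal \cite{mb} give error bounds for relaxations on general graphs, which are optimal up
to a constant factor.

Our route is different. Rotate the coordinates so that $z^*=\one$, put $M=(A\circ Y)/(np)$,
and define the oracle vector $x\in\CC_1^n$ by
\begin{equation}\label{eq:oracle}
x_j=e^{i\theta_j},\qquad \theta=\im(M\one).
\end{equation}
Given $A$, each $\theta_j$ is a centered Gaussian with variance close to
$\frac{\sigma^2}{2np}$, so $x$ has the minimax error. Moreover, $x$ is a critical point of the
likelihood up to second-order terms. By expanding one quadratic form, we show that any
feasible matrix whose objective value is at least that of $xx^{\HH}$ lies at a second-order
distance from $xx^{\HH}$. Constant factors in this distance are harmless. In particular, the
crudest eigenvector perturbation bound suffices for the rounding step.

The ingredients have precedents. The closest is the work of Fei and Chen \cite{fc} on
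$\mathbb{Z}_2$ synchronization and block models. They use the diagonal dual variable attached
to the truth to control all feasible matrices that do as well as the truth. We apply that
principle at \eqref{eq:oracle} instead, through the residual bound of Lemma \ref{lem:cert}.
Exact certificates of the form $\Lambda-M$ underlie the tightness results \cite{bbs,zb}, and
inexact certificates are a standard tool in low-rank recovery; see for example \cite{dh}.
Approximating an estimator by one Newton step from the truth is classical in asymptotic
statistics. An oracle step explains the leading error term in \cite{gz-sdp}, and first-order
approximations are used for the spectral method in \cite{zhang-spec} and for generalized
Procrustes least squares in \cite{luo}. Our contribution is the observation that an
approximate certificate can be written down at \eqref{eq:oracle}, and that this alone proves
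the theorem.

\paragraph{Paper Organization.}
Section \ref{sec:main} states the certificate lemma and applies it to the SDP. Sections
\ref{sec:mle} and \ref{sec:z2}, which are not needed for Theorem \ref{thm:intro}, treat other
estimators and $\mathbb{Z}_2$ synchronization. The proofs are in Section \ref{sec:pf}.

\paragraph{Notation.}
The symbols $\|\cdot\|$, $\|\cdot\|_4$ and $\|\cdot\|_\infty$ denote the $\ell_2$, $\ell_4$ and
$\ell_\infty$ norms of vectors. For matrices, $\fnorm{\cdot}$ is the Frobenius norm,
$\opnorm{\cdot}$ the operator norm, $B^{\HH}$ the conjugate transpose and $\circ$ the entrywise
product. We write $\one$ for the all-ones vector, $P=\one\one^{\TT}/n$ for the projection onto
it, and $t_+=\max(t,0)$. A $\mathcal{CN}(0,v)$ variable has independent $\mathcal{N}(0,v/2)$
real and imaginary parts. The letters $C,C_0,C_1,\dots$ denote absolute constants, and
$n\ge2$ throughout.

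\section{Main Results}\label{sec:main}

\subsection{Problem Settings}\label{sec:setting}

Extend $A$ and $W$ to Hermitian matrices with zero diagonal, and let
$Y=z^*z^{*\HH}+\sigma W$. A \emph{rounding} of $Z\in\mathcal{E}$ is any $\wh z\in\CC_1^n$ such
that, for some leading eigenvector $u$ of $Z$, we have $\wh z_j=u_j/|u_j|$ whenever $u_j\ne0$.
As in \cite{gz-sdp}, we also measure the error of a factorization $Z=V^{\HH}V$, with
$V\in\CC^{n\times n}$, by
\[
\ell(V,z)=\min_{\|a\|=1}\frac1n\fnorm{V-az^{\HH}}^2 .
\]

Let $D=\diag(z^*)$. The substitution
\[
(z^*,\,W,\,Z,\,V,\,\wh z)\mapsto(\one,\,D^{\HH}WD,\,D^{\HH}ZD,\,VD,\,D^{\HH}\wh z)
\]
preserves the law of $W$, the set $\mathcal{E}$, the objective, the roundings and all losses.
\emph{In the lemmas and proofs we therefore take $z^*=\one$.} Then
$M=(A+\sigma A\circ W)/(np)$, and we split its row sums in two ways:
\[
M\one=d+g=\alpha+i\theta,\qquad d=\frac{A\one}{np},\quad g=\frac{\sigma(A\circ W)\one}{np},
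\quad \alpha=d+\re g,\quad\theta=\im g .
\]
Since $M$ is Hermitian, $\one^{\TT}M\one$ is real, and so
\begin{equation}\label{eq:centered}
\one^{\TT}\theta=0 .
\end{equation}
The two small parameters of the problem are
\[
s=\frac{\sigma}{\sqrt{np}},\qquad \epsilon=C_0\sqrt{\frac{\log n+\sigma^2}{np}},
\]
where $C_0\ge121$ is the absolute constant fixed in Lemma \ref{lem:prob}. Note that
$\epsilon\ge C_0s$.

\subsection{A Certificate Lemma}

For $Z\in\mathcal{E}$ and $x\in\CC_1^n$, define
\[
\rho(Z,x)=\Big(1-\frac{x^{\HH}Zx}{n^2}\Big)^{1/2}\in[0,1].
\]
Each of our losses between $Z$ and $x$ is at most $16\rho(Z,x)^2$; see Lemma \ref{lem:loss}.
The following deterministic statement bounds $\rho$.

\begin{lemma}\label{lem:cert}
Let $M$ be any Hermitian matrix, $\Lambda$ any real diagonal matrix, and $x\in\CC_1^n$. Put
$S=\Lambda-M$, and suppose that for some $\kappa>0$,
\begin{equation}\label{eq:curv}
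v^{\HH}Sv\ge\kappa\|v\|^2\qquad\text{whenever }x^{\HH}v=0 .
\end{equation}
Then every $Z\in\mathcal{E}$ with $\Tr(MZ)\ge x^{\HH}Mx$ satisfies
\[
\rho(Z,x)\le\frac{3\|Sx\|}{\kappa\sqrt n}.
\]
The same holds with $\RR$ and $\{\pm1\}$ in place of $\CC$ and $\CC_1$.
\end{lemma}

When $Sx=0$, this is the usual certificate that $xx^{\HH}$ is the unique solution of the SDP
\cite{bbs}. In general it bounds a distance by a residual divided by a gap, as the
$\sin\theta$ theorem of Davis and Kahan \cite{dk} does for eigenvectors.

\subsection{Statistical Optimality of SDP}

At the truth $x=\one$, the residual $S\one$ has imaginary part $-\theta$ for every choice of
$\Lambda$. It is thus as large as the statistical error itself. Moving to the oracle
\eqref{eq:oracle} cancels this imaginary part to first order, and $\Lambda=\diag(\alpha)$
cancels the real part. When the noise is large, a few $\alpha_j$ may be small or negative, so
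we raise them to $1/2$.

\begin{lemma}\label{lem:oracle}
Suppose $\epsilon\le1/8$. Let $x_j=e^{i\theta_j}$, $\lambda_j=\max(\alpha_j,1/2)$,
$\Lambda=\diag(\lambda)$ and $S=\Lambda-M$. With probability at least $1-n^{-10}$, condition
\eqref{eq:curv} holds with $\kappa=1/4$, and
\[
\|Sx\|\le5\epsilon s\sqrt n,\qquad \|\theta\|\le(1+\epsilon)s\sqrt{n/2}.
\]
\end{lemma}

The two lemmas give $\rho(\wh Z,x)\le60\epsilon s$, while the root mean squared error of $x$
is at most $(1+\epsilon)s/\sqrt2$. The triangle inequality now gives the main result.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Suppose
$\frac{\log n+\sigma^2}{np}\le c$, and put $\delta=C\sqrt{\frac{\log n+\sigma^2}{np}}$. With
probability at least $1-n^{-10}$, every solution $\wh Z=\wh V^{\HH}\wh V$ of \eqref{eq:sdp} and
every rounding $\wh z$ of $\wh Z$ satisfy
\begin{align*}
\max\big\{\ell(\wh V,z^*),\ \ell(\wh z,z^*)\big\}&\le(1+\delta)\frac{\sigma^2}{2np},\\
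\frac1{n^2}\fnorm{\wh Z-z^*z^{*\HH}}^2&\le(1+\delta)\frac{\sigma^2}{np}.
\end{align*}
\end{thm}

Theorem \ref{thm:intro} follows, since its assumptions say that
$\frac{\log n+\sigma^2}{np}\to0$.

\section{Implications on MLE and Inexact Solutions}\label{sec:mle}

The matrix $\wh Z$ is compared with only one competitor, which has rank one. Hence exact
optimality is not needed.

\begin{cor}\label{cor:inexact}
Let $\tau\in[0,1]$. Theorem \ref{thm:main} remains true, with $\delta+C\tau$ in place of
$\delta$, for all $\wh Z\in\mathcal{E}$ such that
\[
\Tr\big((A\circ Y)\wh Z\big)\ge\max_{z\in\CC_1^n}z^{\HH}(A\circ Y)z-\tau^2n\sigma^2 .
\]
\end{cor}

The case $\tau=0$ covers the MLE, whose optimality is due to \cite{gz-mle}, and the global
maximizers of \eqref{eq:sdp} under any upper bound on the rank. The corollary also shows that
a feasible point with optimality gap $o(n\sigma^2)$ attains the sharp constant. It makes no
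claim about the convergence of the generalized power method, for which we refer to
\cite{gz-mle,gz-sdp}.

\section{SDP for $\mathbb{Z}_2$ Synchronization}\label{sec:z2}

Now let $z^*\in\{\pm1\}^n$ and $W_{jk}\sim\mathcal{N}(0,1)$ in \eqref{eq:model}. Replace $\CC$
and $\CC_1$ by $\RR$ and $\{\pm1\}$ in the SDP, the roundings and the losses. In this model
$\theta=0$, so the oracle is the truth. The residual in Lemma \ref{lem:cert} then comes only
from the coordinates at which $\alpha_j$ has to be raised, and these are exponentially rare.

\begin{thm}\label{thm:z2}
Suppose $\sigma>0$ and $\epsilon\le1/8$. With probability at least
$1-n^{-10}-\exp(-\sqrt{np/\sigma^2})$, every solution $\wh Z=\wh V^{\TT}\wh V$ of the real SDP
and every rounding $\wh z$ of $\wh Z$ satisfy
\[
\max\Big\{\ell(\wh V,z^*),\ \ell(\wh z,z^*),\ \frac1{n^2}\fnorm{\wh Z-z^*z^{*\TT}}^2\Big\}
\le\exp\Big(-(1-8\epsilon)\frac{np}{2\sigma^2}\Big).
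\]
If $(1-8\epsilon)\frac{np}{2\sigma^2}\ge\log n$, then $\wh Z=z^*z^{*\TT}$ with at least the
same probability.
\end{thm}

This rate was proved in \cite{fc} for $p=1$. For general $p$ it is Theorem 4.2 of
\cite{gz-sdp}, where the relative error in the exponent is of order $\sqrt\epsilon$. Both
papers give matching lower bounds.

\section{Proofs}\label{sec:pf}

Section \ref{sec:aux} contains two routine lemmas. Lemmas \ref{lem:cert} and \ref{lem:oracle}
are proved in Sections \ref{sec:pf-cert} and \ref{sec:pf-oracle}, and the remaining results in
Section \ref{sec:pf-main}.

\subsection{Some Auxiliary Lemmas}\label{sec:aux}

The only outside results we use are the following three general inequalities.
\begin{enumerate}
\item[(F1)] \emph{Bernstein's inequality} \cite[Theorem 1.4]{tropp}. If $X_i$ are independent
centered Hermitian $m\times m$ matrices with $\opnorm{X_i}\le1$ and
$\opnorm{\sum_i\EE X_i^2}\le v$, then
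$\PP(\opnorm{\sum_iX_i}\ge t)\le2m\exp\big(-\frac{t^2/2}{v+t/3}\big)$ for all $t>0$.
\item[(F2)] \emph{Norms of Gaussian matrices} \cite[Theorem 3.1]{bvh}. Let $X$ be an
$n\times n$ matrix with independent entries $X_{jk}\sim\mathcal{N}(0,b_{jk}^2)$, where
$b_{jk}^2\le1$ and all row and column sums of $(b_{jk}^2)$ are at most $v$. Then
$\EE\opnorm{X}\le C(\sqrt v+\sqrt{\log n})$.
\item[(F3)] \emph{Gaussian concentration} \cite[Theorem 5.6]{blm}. If $\xi$ is a standard real
Gaussian vector and $f$ is $L$-Lipschitz, then $\PP(f(\xi)>\EE f(\xi)+Lt)\le e^{-t^2/2}$ for
all $t>0$.
\end{enumerate}

\begin{lemma}\label{lem:prob}
There is an absolute constant $C_0\ge121$ such that, if $\epsilon\le1/8$, then with
probability at least $1-n^{-10}$,
\begin{align}
\opnorm{M-P}&\le\epsilon, & \|d-\one\|_\infty&\le\epsilon,\label{eq:ev1}\\
\|\theta\|&\le(1+\epsilon)s\sqrt{n/2}, & \|g\|_4^2&\le\epsilon s\sqrt n.\label{eq:ev2}
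\end{align}
The statement about \eqref{eq:ev1} also holds in the real model of Section \ref{sec:z2}.
\end{lemma}

\begin{proof}
Apply (F1) to $A-\EE A=\sum_{j<k}(A_{jk}-p)(e_je_k^{\TT}+e_ke_j^{\TT})$ and, with $m=1$, to
each of its row sums. In both cases take $v=np$ and $t=8\sqrt{np\log n}\le np$. Since
$\EE A=npP-pI$, we obtain, outside an event of probability $4n^{-23}$,
\[
\max\big\{\opnorm{A/(np)-P},\ \|d-\one\|_\infty\big\}\le\eta:=9\sqrt{\frac{\log n}{np}}
\le\epsilon .
\]
Condition on such an $A$; in particular $d_j\le2$ for all $j$. Then
$g_j\sim\mathcal{CN}(0,s^2d_j)$, so $\EE\theta_j^2=s^2d_j/2$ and $\EE|g_j|^4=2s^4d_j^2$.
Jensen's inequality gives the first two of the bounds
\[
\EE\|\theta\|\le(1+\eta)s\sqrt{n/2},\qquad \EE\|g\|_4\le2sn^{1/4},\qquad
\EE\opnorm{A\circ W}\le C_1\sqrt{np}.
\]
The third follows from (F2), applied to the real and imaginary parts of the upper triangle of
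$A\circ W$.

These three quantities are seminorms of the standard Gaussian vector
$\xi=\sqrt2\,(\re W_{jk},\im W_{jk})_{j<k}$, and $\|\xi\|=\fnorm{W}$. By Cauchy--Schwarz,
$|g_j|^2\le2s^2\sum_k|W_{jk}|^2$, so $\|g\|\le\sqrt2s\|\xi\|$. Hence $\|\theta\|$ and $\|g\|_4$
are $\sqrt2s$-Lipschitz in $\xi$, while $\opnorm{A\circ W}$ is $1$-Lipschitz. Apply (F3) with
$t=6\sqrt{\log n}$, and use $\log n\le\min(\sqrt n,np)$. Outside an event of probability
$3n^{-18}$,
\[
\|\theta\|\le\Big(1+\eta+12\sqrt{\tfrac{\log n}{n}}\Big)s\sqrt{n/2},\qquad
\|g\|_4\le11sn^{1/4},\qquad \opnorm{M-P}\le\eta+(C_1+6)s .
\]
These imply \eqref{eq:ev1} and \eqref{eq:ev2} when $C_0\ge\max(121,C_1+18)$, and
$4n^{-23}+3n^{-18}\le n^{-10}$. In the real model, $\opnorm{A\circ W}$ is $\sqrt2$-Lipschitz in
$(W_{jk})_{j<k}$, so $C_1+6$ becomes $C_1+9$ and \eqref{eq:ev1} follows in the same way.
\end{proof}

Inequalities of the next kind are standard, and similar ones appear in \cite{gz-sdp}. We
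include the proof.

\begin{lemma}\label{lem:loss}
Let $Z=V^{\HH}V\in\mathcal{E}$, $x\in\CC_1^n$ and $\rho=\rho(Z,x)$, and let $\wh z$ be a
rounding of $Z$. Then
\[
n^{-2}\fnorm{Z-xx^{\HH}}^2\le2\rho^2,\qquad \ell(V,x)\le2\rho^2,\qquad
\ell(\wh z,x)\le16\rho^2 .
\]
The same holds in the real case.
\end{lemma}

\begin{proof}
Since $\fnorm{Z}\le\Tr Z=n$, we have $\fnorm{Z-xx^{\HH}}^2\le2n^2-2x^{\HH}Zx=2n^2\rho^2$. Next,
$\ell(V,x)=2-2\|Vx\|/n=2-2\sqrt{1-\rho^2}\le2\rho^2$.

Scale the leading eigenvector $u$ so that $\|u\|^2=n$. The largest eigenvalue of $Z$ lies
between $x^{\HH}Zx/n=n(1-\rho^2)$ and $\Tr Z=n$, so the others are at most $n\rho^2$. Thus
$Z\preceq uu^{\HH}+n\rho^2I$. Evaluating both sides at $x$ gives
$1-2\rho^2\le|u^{\HH}x|^2/n^2\le|u^{\HH}x|/n$. Hence
$\|u-cx\|^2=2n-2|u^{\HH}x|\le4n\rho^2$ for a suitable unit scalar $c$. Finally, $\wh z_j$ is a
unit scalar nearest to $u_j$, so $|\wh z_j-cx_j|\le2|u_j-cx_j|$ for every $j$.
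\end{proof}

\subsection{Proof of Lemma \ref{lem:cert}}\label{sec:pf-cert}

Both $Z$ and $xx^{\HH}$ have unit diagonal, so $\Tr(\Lambda Z)=x^{\HH}\Lambda x$. The
hypothesis on $Z$ therefore reads $\Tr(SZ)\le x^{\HH}Sx$.

Write $Z=BB^{\HH}$, and decompose $B=xa^{\HH}+E$ with $x^{\HH}E=0$. Then
$x^{\HH}Zx=n^2\|a\|^2$ and $n=\Tr Z=n\|a\|^2+\fnorm{E}^2$. With $\rho=\rho(Z,x)$, this says
that $\|a\|^2=1-\rho^2$ and $\fnorm{E}^2=n\rho^2$. Expanding $\Tr(B^{\HH}SB)$ gives
\[
\Tr(SZ)=(1-\rho^2)\,x^{\HH}Sx+2\re(x^{\HH}SEa)+\Tr(E^{\HH}SE).
\]
Apply \eqref{eq:curv} to the columns of $E$, then the hypothesis, then Cauchy--Schwarz:
\begin{equation}\label{eq:quad}
\kappa n\rho^2\le\Tr(E^{\HH}SE)\le\rho^2\,x^{\HH}Sx-2\re(x^{\HH}SEa)
\le(\rho^2+2\rho)\sqrt n\,\|Sx\| .
\end{equation}
Since $\rho^2+2\rho\le3\rho$, the lemma follows. The real case is identical. \qed

\subsection{Proof of Lemma \ref{lem:oracle}}\label{sec:pf-oracle}

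We work on the event of Lemma \ref{lem:prob}, which includes the claimed bound on $\|\theta\|$.
Put $h=x-\one$. The Taylor bounds for $e^{i\theta_j}$ give $|h_j|\le|\theta_j|$ and
$|h_j-i\theta_j|\le\theta_j^2/2$. In particular, $\|h\|\le\|\theta\|\le s\sqrt n$.

\paragraph{Step 1: The gap.}
If $x^{\HH}v=0$, then $v^{\HH}Pv=|h^{\HH}v|^2/n\le s^2\|v\|^2$. Since $\Lambda\succeq I/2$,
$\opnorm{M-P}\le\epsilon$ and $s\le\epsilon\le1/8$,
\[
v^{\HH}Sv\ge\big(\tfrac12-\epsilon-s^2\big)\|v\|^2\ge\tfrac14\|v\|^2 .
\]

\paragraph{Step 2: The residual.}
We have $Sx=\lambda+\Lambda h-\alpha-i\theta-Mh$, and $P\theta=0$ by \eqref{eq:centered}. Hence
\[
Sx=(\lambda-\alpha)+(\Lambda-I)h+(I-P)(h-i\theta)-(M-P)h .
\]
Each term is of second order. Indeed, $|\lambda_j-1|\le|\alpha_j-1|\le\epsilon+|g_j|$ and
$|\theta_j|\le|g_j|$, so
\begin{gather*}
|\lambda_j-\alpha_j|=\big(\tfrac12-\alpha_j\big)_+\le\big(|g_j|-\tfrac14\big)_+\le|g_j|^2,\\
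|(\lambda_j-1)h_j|\le\epsilon|h_j|+|g_j|^2,\qquad |h_j-i\theta_j|\le\tfrac12|g_j|^2 .
\end{gather*}
The vector $(|g_j|^2)_j$ has Euclidean norm $\|g\|_4^2$. Using $\opnorm{I-P}\le1$,
\eqref{eq:ev1} and \eqref{eq:ev2}, we conclude that
$\|Sx\|\le\frac52\|g\|_4^2+2\epsilon\|h\|\le5\epsilon s\sqrt n$. \qed

\subsection{Proofs of Theorem \ref{thm:main}, Corollary \ref{cor:inexact}, and
Theorem \ref{thm:z2}}\label{sec:pf-main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $c=(8C_0)^{-2}$, so that $\epsilon\le1/8$, and work on the event of Lemma
\ref{lem:oracle}. Since $xx^{\HH}\in\mathcal{E}$, we have $\Tr(M\wh Z)\ge x^{\HH}Mx$. Lemma
\ref{lem:cert} gives $\rho:=\rho(\wh Z,x)\le60\epsilon s$. The oracle satisfies
$\|x-\one\|\le\|\theta\|$ and, by \eqref{eq:centered},
\[
\fnorm{xx^{\HH}-\one\one^{\TT}}^2=\sum_{j,k}\big|e^{i(\theta_j-\theta_k)}-1\big|^2
\le\sum_{j,k}(\theta_j-\theta_k)^2=2n\|\theta\|^2 .
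\]
By Lemma \ref{lem:loss} and the triangle inequality,
\begin{equation}\label{eq:final}
\max\bigg\{\ell(\wh V,\one)^{1/2},\ \ell(\wh z,\one)^{1/2},\
\frac{\fnorm{\wh Z-\one\one^{\TT}}}{\sqrt2\,n}\bigg\}\le\frac{\|\theta\|}{\sqrt n}+4\rho .
\end{equation}
The right side is at most $(1+341\epsilon)s/\sqrt2$. Squaring proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:inexact}]
Now $\Tr(M\wh Z)\ge x^{\HH}Mx-n\tau^2s^2$, which adds $n\tau^2s^2$ to the last two members of
\eqref{eq:quad}. Thus $\rho^2\le60\epsilon s\rho+4\tau^2s^2$, and so
$\rho\le(60\epsilon+2\tau)s$. Insert this in \eqref{eq:final} and square.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:z2}]
The reduction to $z^*=\one$ is unchanged, and now $M\one=\alpha=d+g$. Take $x=\one$ and
$\lambda_j=\max(\alpha_j,2\epsilon)$, and put $t=1-3\epsilon$. On the event \eqref{eq:ev1},
condition \eqref{eq:curv} holds with $\kappa=\epsilon$, and
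$(S\one)_j=(2\epsilon-\alpha_j)_+\le(-g_j-t)_+$. By Lemmas \ref{lem:cert} and \ref{lem:loss},
all three losses are then at most
\[
T=\frac{144}{n\epsilon^2}\sum_{j=1}^n(-g_j-t)_+^2 .
\]
Condition on any $A$ with $\|d-\one\|_\infty\le\epsilon$. Then $g_j\sim\mathcal{N}(0,v_j)$
with $0<v_j\le(1+\epsilon)s^2$. Since $t^2\ge(1-7\epsilon)(1+\epsilon)$, its density $\phi_j$
satisfies
\[
\phi_j(t+y)\le q\,\phi_j(y)\quad\text{for all }y\ge0,\qquad\text{where }
q=\exp\Big(-\frac{1-7\epsilon}{2s^2}\Big).
\]
It follows that $\PP(-g_j>t)\le q$ and $\EE(-g_j-t)_+^2\le qv_j/2\le qs^2$. As
$\epsilon\ge12s$, we get $\EE T\le q$. By Markov's inequality, with conditional probability at
least $1-e^{-1/s}$,
\[
T\le qe^{1/s}\le\exp\Big(-\frac{1-8\epsilon}{2s^2}\Big).
\]
If $(1-8\epsilon)/(2s^2)\ge\log n$, the second inequality above also gives
$\PP(T>0)\le nq\le e^{-1/s}$. Adding the probability $n^{-10}$ that \eqref{eq:ev1} fails proves
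both claims.
\end{proof}

\end{document}
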